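# A Smooth Midpoint Transform for MCMC on Irreducible Diffusion Bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-driven Monte Carlo methods on pathspace are best understood when the target is a smooth change of measure from a Gaussian law. For scalar diffusion bridges the Lamperti transform supplies this structure. Most multivariate diffusions have no Lamperti transform, and its usual substitute, the Itô map, is discontinuous. We show that the smooth structure exists nevertheless, for every uniformly elliptic diffusion with smooth bounded coefficients. Coding the path by the conditional quantiles of its successive midpoints gives an infinitely differentiable open embedding of each Hölder space $C^\alpha$, $0<\alpha<1/2$, which turns the diffusion bridge into an exact Brownian bridge. A Taylor truncation of sufficiently high degree $K$ gives a computable global diffeomorphism, under which the bridge has an explicit smooth density, free of stochastic integrals. With $N$ grid points the cost is $O(N)$ and the total variation error on pathspace is $O(N^{1-K/2})$. As an application, we construct the Hamiltonian flow behind advanced Hybrid Monte Carlo for these bridges and bound the rejection probability uniformly in the mesh.

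## 1. Introduction

Markov chain Monte Carlo (MCMC) methods for diffusion-driven models have to update a latent path. Beskos, Kalogeropoulos and Pazos [4] do so with an advanced version of Hybrid Monte Carlo (HMC), introduced in [6]. It is defined directly on pathspace, for targets

$$\frac{d\Pi}{d\Pi_0}(x)\propto\exp\{-\Phi(x)\},\tag{1}$$

where $\Pi_0$ is the law of a Brownian motion or a Brownian bridge. A model

$$dV_u=\mu(V_u)\,du+\sigma(V_u)\,dB_u,\qquad V_u\in\mathbb R^d,\tag{2}$$

must first be brought into this form, and [4] uses two devices for the purpose. For a scalar bridge, the Lamperti transform followed by a linear centring [23] is a smooth invertible change of path, after which $\Phi$ is an ordinary integral of a smooth function. For $d\ge2$ a Lamperti transform rarely exists [1], since it requires the metric $(\sigma\sigma^\top)^{-1}$ to be flat. Diffusions without one are called *irreducible*. For these, Section 7 of [4] turns to the driving noise, of which $V$ is in general a discontinuous function. The algorithm remains valid under the almost-sure hypothesis of [4], but the existence of the Hamiltonian flow that it approximates is left aside there.

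We ask whether the loss of smoothness belongs to the diffusion or only to the coordinates. *Does an irreducible bridge admit a smooth invertible change of path under which it takes the form (1), with $\Pi_0$ a Brownian bridge and $\Phi$ smooth?*

The first contribution of the paper is a positive answer, even with $\Phi=0$ (Theorem 3.1). The driving noise codes a path by conditional quantiles taken in chronological order. Taking them in the order of Lévy's midpoint construction gives a $C^\infty$ map, for every Hölder exponent in $(0,1/2)$.

That map involves the unknown transition density. The second contribution is a computable version, which is a diffeomorphism of the whole Hölder space and has an explicit smooth $\Phi$ (Theorem 4.1). Its finite-dimensional projections can be made to converge in total variation at any prescribed polynomial rate. The third contribution is the application to HMC (Theorem 5.1): the flow exists, and a step-size of order $M^{-1/4}$ suffices for $M$ bridges, on any mesh.

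### 1.1 Irreducible Diffusion Models

The driving-noise parametrisation is due to [9, 16]. It also underlies the constrained HMC of [17], while [19] uses time changes for stochastic volatility models. The guided proposals of [25] have a likelihood ratio without stochastic integrals, but the proposal is still obtained from Brownian motion through an Itô map. Such maps are discontinuous because of the Lévy area [21], and rough path theory restores continuity by adding the area to the state [15]. The Milstein scheme can be freed of areas by rotating the noise [13], and [11] describes all bicausal transports from Wiener measure to a diffusion law. Exact simulation of multivariate bridges was recently obtained in [8]. To our knowledge, none of this work provides coordinates for a general irreducible bridge that are smooth in a norm finite on Brownian paths.

Several of our ingredients are borrowed. The quantile map is Rosenblatt's [24]. Dyadic quantile couplings go back to [20], and Davie [14] used dyadic couplings and polynomial perturbations of Gaussian vectors to approximate SDEs. Deterministic midpoint transforms of manifold-valued curves, and their stability, are studied in [27, 18]. Midpoint coordinates are used for MCMC on unit-diffusion bridges in [7]. Our treatment of distribution functions is a smooth version of Temme's uniform expansion [26].

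Section 2 collects background material. Section 3 constructs the exact transform and Section 4 the computable one. Section 5 treats HMC, and Section 6 lists what remains open. Two technical proofs are in the Appendix.

## 2. Hölder Pathspace and Transition Densities

We work on the time interval $[0,1]$; other lengths follow by rescaling. We write $C_b^\infty$ for functions that are bounded together with each of their derivatives, and $g_t$ for the density of $N(0,t\,\mathrm{Id})$. The constant $C$ may change from line to line. The following is assumed throughout.

**Assumption 2.1.** *The coefficients $\mu,\sigma$ are in $C_b^\infty$, and $a=\sigma\sigma^\top$ has a bounded inverse.*

Let $S$ be the lower triangular Cholesky factor of $a$. For a dyadic interval $J=[s,t]\subset[0,1]$ and a path $V$, set

$$c_J=\tfrac12(V_s+V_t),\qquad w_J=\tfrac12(V_t-V_s),\qquad \hat V_J=V_{(s+t)/2}-c_J,\qquad \varepsilon_J=\tfrac12|J|^{1/2}.$$

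Fix $\alpha\in(0,1/2)$. Let $\mathcal E=C^\alpha([0,1],\mathbb R^d)$, and let $\mathcal E_0$ be the subspace of paths vanishing at both ends. From now on $\Pi_0$ is the law of the standard Brownian bridge.

**Proposition 2.1** (Lévy; Ciesielski [10]). *The map $V\mapsto(V_0,V_1,(|J|^{-\alpha}\hat V_J)_J)$ is an isomorphism of $\mathcal E$ onto the space of bounded sequences. Under $\Pi_0$, the coefficients $\hat x_J$ are independent with laws $N(0,\varepsilon_J^2\,\mathrm{Id})$.*

We use the supremum of this sequence as the norm $\|V\|$. All laws below are carried by the $\sigma$-compact subsets $C^{\alpha'}$, $\alpha<\alpha'<1/2$, so the non-separability of $\mathcal E$ plays no role.

Let $p_t(y,y')$ be the transition density of (2), and let $\rho(y,y')$ be half the squared distance in the metric $a^{-1}$. The next facts are classical [2, 22, 3].

**Proposition 2.2.** *The density $p$ is smooth for $t>0$, and there are $\Lambda,r_0>0$ such that the following hold for $t\in(0,1]$.*

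*(i) $C^{-1}g_{t/\Lambda}(y'-y)\le p_t(y,y')\le Cg_{\Lambda t}(y'-y)$. Each derivative of $p$ in $(t,y,y')$ is bounded by $Ct^{-C}g_{\Lambda t}(y'-y)$, with $C$ depending on the derivative.*

*(ii) For $|y'-y|\le r_0$,*

$$p_t(y,y')=(2\pi t)^{-d/2}e^{-R(t,y,y')/t},\qquad R=\rho(y,y')+tA(t,y,y'),\tag{3}$$

*where $\rho$ and $A$ are $C_b^\infty$ up to $t=0$. Moreover $A(0,y,y)=\frac12\log\det a(y)$ and*

$$\rho(y,y')=\tfrac12(y'-y)^\top a(y)^{-1}(y'-y)+O(|y'-y|^3).$$

*Proof.* See the Appendix, where we recall the argument to show that the bounds are uniform in $y$. ∎

## 3. The Exact Midpoint Transform

### 3.1 Midpoint Rules

A *midpoint rule* is an $\mathbb R^d$-valued function $F(c,\varepsilon,w,b)$, smooth in $(c,w,b)\in\mathbb R^{3d}$ for each $\varepsilon\in(0,\frac12]$, such that $b\mapsto F$ is a diffeomorphism of $\mathbb R^d$. We denote the inverse by $z\mapsto G(c,\varepsilon,w,z)$. The letter $\xi$ stands for the last three arguments of either function. The rule defines a transform $x=\eta(V)$ by $x(0)=x(1)=0$ and

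$$\hat x_J=F(c_J,\varepsilon_J,w_J,\hat V_J),\qquad\text{equivalently}\qquad \hat V_J=G(c_J,\varepsilon_J,w_J,\hat x_J).\tag{4}$$

The second form recovers $V$ from $(V_0,V_1,x)$, one level of midpoints at a time.

We call the rule *regular* if, for some $r>0$, it extends to a $C_b^\infty$ function on $\{c\in\mathbb R^d,\ \varepsilon\ge0,\ |\xi|\le r\}$ and satisfies there $F=S(c)^{-1}b+O(|\xi|^2)$.

**Proposition 3.1.** *For a regular rule, $V\mapsto(V_0,V_1,\eta(V))$ is a $C^\infty$ diffeomorphism of $\mathcal E$ onto an open subset of $\mathbb R^{2d}\times\mathcal E_0$.*

*Proof.* Work on a ball $\|V\|\le L$, with $L\ge3$. The vector $\xi_J=(\varepsilon_J,w_J,\hat V_J)$ is affine in $V$, with $|\xi_J|\le CL|J|^\alpha$ and derivative of norm at most $C|J|^\alpha$. The linear map $V\mapsto c_J$ has norm at most $C$.

Let $f(c,\xi)$ be smooth, with $f=O(|\xi|^m)$ at $\xi=0$ for every $c$. Differentiating in $c$ preserves the order of vanishing. Differentiating in $\xi$ lowers it by at most one, but brings a factor $|J|^\alpha$ through the chain rule. Hence

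$$\big\|D^k[f(c_J,\xi_J)]\big\|\le C_{k,L}\,|J|^{m\alpha},\qquad k\ge0.\tag{5}$$

If the derivatives of $f$ grow polynomially in $\xi$, uniformly in $c$, then $C_{k,L}$ is polynomial in $L$.

We apply (5) to $F$ with $m=1$. All but finitely many $J$ satisfy $|\xi_J|\le r$ throughout the ball, and the others are covered by compactness. So the coordinates $|J|^{-\alpha}\hat x_J$ have derivatives of each order bounded uniformly in $J$. By Taylor's formula and Proposition 2.1, $\eta$ is $C^\infty$. The map in the statement is injective by (4).

It remains to invert its derivative. By regularity, and compactness for the finitely many exceptional $J$, we have at $(c_J,\xi_J)$

$$|(\partial_bF)^{-1}|\le C',\qquad |\partial_cF|+|\partial_wF|\le C'L|J|^\alpha,\tag{6}$$

where $C'$ may depend on $L$. Given $(Z_0,Z_1,k)$ of norm at most one, the equation $D\eta(V)Z=k$ reads

$$\partial_bF\,\hat Z_J=\hat k_J-\partial_cF\,c_J(Z)-\partial_wF\,w_J(Z).$$

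This determines $Z$ uniquely, level by level. Let $s_n$ be the maximum of $|Z|$ on the grid of step $2^{-n}$. After enlarging $C'$, we get for $|J|=2^{-n}$

$$|\hat Z_J|\le C'L2^{-n\alpha}(1+s_n),\qquad 1+s_{n+1}\le(1+C'L2^{-n\alpha})(1+s_n).$$

Therefore

$$\|Z\|\le 2C'L\prod_{n\ge0}(1+C'L2^{-n\alpha})<\infty.\tag{7}$$

The inverse function theorem completes the proof. ∎

### 3.2 The Quantile Rule

Given the values $c-w$ and $c+w$ of the diffusion at the ends of an interval of length $4\varepsilon^2$, the displacement of its midpoint has density

$$\pi(b)=\frac{p_{2\varepsilon^2}(c-w,c+b)\,p_{2\varepsilon^2}(c+b,c+w)}{p_{4\varepsilon^2}(c-w,c+w)}.\tag{8}$$

Let $\mathcal N$ be the standard normal distribution function. The *quantile rule* $F^*$ is defined by

$$\mathcal N(F_i^*/\varepsilon)=\int_{-\infty}^{b_i}\pi(t\mid b_1,\dots,b_{i-1})\,dt,\qquad 1\le i\le d,\tag{9}$$

where the integrand is the conditional density of the $i$th coordinate under $\pi$. By Proposition 2.2(i) this is a midpoint rule. It carries $\pi$ to $N(0,\varepsilon^2\,\mathrm{Id})$.

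Both laws collapse as $\varepsilon\to0$. Moreover, on a Hölder ball $|b|/\varepsilon$ can be as large as a power of $1/\varepsilon$, so we need control far beyond the range of the central limit theorem. The main analytical step is that $F^*$ nevertheless stays smooth.

**Proposition 3.2.** *The quantile rule is regular.*

*Proof.* See the Appendix. ∎

**Theorem 3.1.** *Let $\eta^*$ be the transform of the quantile rule, let $\alpha\in(0,1/2)$, and let $y_0,y_1\in\mathbb R^d$. Then $\eta^*$ is a $C^\infty$ diffeomorphism of $\{V\in\mathcal E:V_0=y_0,\ V_1=y_1\}$ onto an open subset of $\mathcal E_0$ of full $\Pi_0$-measure. If $V$ is the bridge of (2) from $y_0$ to $y_1$, then $\eta^*(V)$ is a standard Brownian bridge.*

*Proof.* The map is a diffeomorphism onto an open set by Propositions 3.1 and 3.2. The bridge lies in $\mathcal E$ almost surely, by Proposition 2.2(i) and Kolmogorov's criterion. Given its values on the grid of step $2^{-n}$, the next midpoints are independent with densities (8), by the Markov property. So the $\hat x_J$ with $|J|=2^{-n}$ are independent $N(0,\varepsilon_J^2\,\mathrm{Id})$ vectors, independent of all earlier levels. Proposition 2.1 identifies the law, and hence the image has full measure. ∎

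**Remark 3.1.** The unconditioned diffusion is covered too. If $\zeta$ is the quantile map from $p_1(y_0,\cdot)$ to $N(0,\mathrm{Id})$, then $u\mapsto\eta^*(V)(u)+u\,\zeta(V_1)$ is a Brownian motion. The path $V$ is a $C^\infty$ function of it on an open set of full Wiener measure.

**Remark 3.2.** If $d=1$ and the Lamperti transform of $V$ is a Brownian motion, then $\eta^*$ is exactly the reparametrisation of [23]. If instead (9) is applied in chronological order to the Euler scheme with $\sigma=S$, it returns the driving noise. The two parametrisations used in [4] thus correspond to two orders of revealing the path.

## 4. A Computable Midpoint Transform

### 4.1 Construction

For small $\xi$, (3) gives $\pi=(2\pi\varepsilon^2)^{-d/2}e^{-E/\varepsilon^2}$, where

$$E(c,\varepsilon,w,b)=\tfrac12R(2\varepsilon^2,c-w,c+b)+\tfrac12R(2\varepsilon^2,c+b,c+w)-\tfrac14R(4\varepsilon^2,c-w,c+w).\tag{10}$$

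By Proposition 3.2 and the inverse function theorem, the inverse $G^*$ of the quantile rule is $C_b^\infty$ near $\xi=0$, with linear part $S(c)z$. The change of variables formula reads

$$E(c,\varepsilon,w,G^*)-\tfrac12|z|^2-\varepsilon^2\log\det\partial_zG^*=0.\tag{11}$$

We now truncate both $G^*$ and $R$. Fix an integer $K$ with

$$(K+2)\alpha>2.$$

This forces $K\ge3$, and $K=3$ is allowed when $\alpha>2/5$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.

Let $P(c,\xi)$ collect the terms of degrees $2,\dots,K$ in the Taylor expansion of $G^*$ in $\xi$. The *rule of degree $K$* is given by

$$G(c,\xi)=S(c)z+\chi(|\xi|/r)\,P(c,\xi).\tag{12}$$

The $\xi$-derivative of the last term is $O(r)$. We take $r$ so small that its norm is at most $\frac14$, and at most half the least singular value of $S(c)$ for all $c$. Then $z\mapsto G$ is a diffeomorphism. Its inverse $F$ differs from $S(c)^{-1}b$ by a $C_b^\infty$ function that is $O(|\xi|^2)$ and vanishes for large $|\xi|$. So the rule is regular, and (6) holds with $C'$ independent of $L$.

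Similarly, let $P'$ collect the terms of degrees $3,\dots,K+1$ in the Taylor expansion of $R$ in $\tau=(\sqrt t,y'-y)$ at fixed $y$. For all $y,y'$ put

$$\tilde R=\tfrac12(y'-y)^\top a(y)^{-1}(y'-y)+\tfrac t2\log\det a(y)+\chi(|\tau|/r)P',\qquad \tilde p_t=(2\pi t)^{-d/2}e^{-\tilde R/t}.$$

The last term of $\tilde R$ is bounded by $Cr|\tau|^2$. Reducing $r$ and enlarging $\Lambda$, we may assume $r\le r_0$ and $\tilde p_t\le Cg_{\Lambda t}$.

Define $\tilde E$ by (10) with $\tilde R$ in place of $R$. The potential is built from the defect in (11):

$$\psi(c,\xi)=\tilde E(c,\varepsilon,w,G)-\tfrac12|z|^2-\varepsilon^2\log\det\partial_zG,\tag{13}$$

$$\Phi_N(x)=\sum_{|J|>1/N}\varepsilon_J^{-2}\,\psi(c_J,\varepsilon_J,w_J,\hat x_J),\qquad \Phi=\Phi_\infty.\tag{14}$$

Here $N$ is a power of two, and $c_J,w_J$ refer to the path built from $(y_0,y_1,x)$ by (4). The function $\Phi_N$ depends on $x$ only through its values on the grid of step $1/N$. Table 1 evaluates it in $O(N)$ operations, and a reverse sweep gives its gradient at the same order of cost.

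> (i) Set $V_0=y_0$, $V_1=y_1$ and $\Phi_N=0$.
>
> (ii) Run through the dyadic intervals $J$ with $|J|>1/N$, longest first.
>
> (iii) For each $J$, give $V$ the value $c_J+G(c_J,\varepsilon_J,w_J,\hat x_J)$ at the midpoint of $J$, and add $\varepsilon_J^{-2}\psi(c_J,\varepsilon_J,w_J,\hat x_J)$ to $\Phi_N$.

*Table 1: The path and the potential on a grid.*

**Remark 4.1.** The transition density is not needed. The Taylor coefficients of $R$ are those of the closed-form expansion in [1], and they involve finitely many derivatives of $\mu$ and $a$. For $j\ge2$, write the degree-$j$ part of $G^*$ as $SU$. The degree-$(j+1)$ part of (11) equates $\sum_i(z_i-\varepsilon^2\partial_{z_i})U_i$ with a polynomial already known from lower degrees. Now $U_i$ depends on $z$ only through $z_1,\dots,z_i$, and $z_i-\varepsilon^2\partial_{z_i}$ raises the Hermite degree in $z_i$ by one. So $U_i$ can be read off from those Hermite terms whose last non-constant factor is in $z_i$.

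### 4.2 Proof of Validity

Call a map between Banach spaces *moderate* if it is $C^\infty$ and if it and each of its derivatives are bounded by $\exp\{C(\log L)^C\}$ on balls of radius $L\ge3$. Sums, products and compositions of moderate maps are moderate. They have all moments under any law whose norm has Gaussian tails.

**Theorem 4.1.** *Let $(K+2)\alpha>2$, and let $\eta$ be the transform of the rule of degree $K$.*

*(i) The map $V\mapsto(V_0,V_1,\eta(V))$ is a bijection of $\mathcal E$ onto $\mathbb R^{2d}\times\mathcal E_0$. Both it and its inverse $\mathcal T$ are moderate.*

*(ii) The series for $\Phi$ converges absolutely with all derivatives, uniformly on balls. The functions $\Phi_N$, $N\le\infty$, are moderate in $(y_0,y_1,x)$, uniformly in $N$.*

*(iii) If $V$ is the bridge of (2) from $y_0$ to $y_1$, the law $\Pi$ of $\eta(V)$ satisfies*

$$\frac{d\Pi}{d\Pi_0}(x)=\frac{\tilde p_1(y_0,y_1)}{p_1(y_0,y_1)}\,e^{-\Phi(x)}.\tag{15}$$

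*(iv) The probability measures $\Pi_N\propto e^{-\Phi_N}\Pi_0$ are well defined, and*

$$\|\Pi_N-\Pi\|_{TV}\le CN^{1-K/2},\qquad \sup_{N\le\infty}\Pi_N(\|x\|>L)\le Ce^{-L^2/C}.$$

*Here $C$ depends on the endpoints only through a bound on $|y_1-y_0|$.*

*Proof.* (i) Given $(y_0,y_1,x)$, run the recursion (4). By the choice of $r$ we have $|G|\le C|z|+\frac14(|w|+\varepsilon)$. The two halves $J'$ of $J$ have $w_{J'}=\frac12(w_J\pm\hat V_J)$, so

$$|w_{J'}|\le\tfrac58|w_J|+C(1+\|x\|)|J|^\alpha.$$

Since $\frac58<2^{-\alpha}$, induction gives

$$|w_J|+|\hat V_J|\le C(1+|y_1-y_0|+\|x\|)\,|J|^\alpha.$$

Thus the map is onto and $\mathcal T$ has linear growth. The derivatives of $\eta$ grow polynomially, by (5). As $C'$ does not depend on $L$, (7) bounds the inverse of the first derivative by $\exp\{C(\log L)^2\}$. The higher derivatives of $\mathcal T$ are polynomial expressions in these quantities.

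(ii) Compare (13) with (11) near $\xi=0$. We have

$$\tilde E-E=O(|\xi|^{K+2}),\qquad \partial_bE=O(|\xi|),\qquad G-G^*=O(|\xi|^{K+1}),\qquad \partial_z(G-G^*)=O(|\xi|^K).$$

Hence $\psi=O(|\xi|^{K+2})$. Also, $\psi$ is smooth, and its derivatives grow polynomially in $\xi$, uniformly in $c$.

Regard the terms of (14) as functions of the pair $(V,x)$. The argument for (5) bounds each derivative of the $J$th term by $CL^C|J|^{(K+2)\alpha-1}$. The terms of level $n$ therefore contribute at most $CL^C2^{-n((K+2)\alpha-2)}$, which is summable. Composing with $\mathcal T$ proves (ii).

(iii) For $|\tau|\le r/2$ we have $|\tilde R-R|\le C|\tau|^{K+2}$, so $|\tilde p_t-p_t|\le Ct^{-1}|\tau|^{K+2}g_{\Lambda t}$. For $|\tau|>r/2$ we have $|\tilde p_t-p_t|\le Cg_{\Lambda t}\le C|\tau|^Kg_{\Lambda t}$. Enlarging $\Lambda$ to absorb polynomial factors, we obtain everywhere

$$e_t:=|\tilde p_t-p_t|\le Ct^{K/2}g_{\Lambda t}.\tag{16}$$

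Let $\tilde\Pi_N$ be the measure given by the right side of (15) with $\Phi_N$ in place of $\Phi$. By (13), the substitution $b=G$ turns $e^{-\psi/\varepsilon^2}g_{\varepsilon^2}(z)\,dz$ into the expression (8) with $\tilde p$ in place of $p$. The product of these expressions over $J$ telescopes. So under $\tilde\Pi_N$ the interior grid values of $V=\mathcal T(y_0,y_1,x)$ have Lebesgue density

$$\frac1{p_1(y_0,y_1)}\prod_{i=1}^N\tilde p_{1/N}(V_{(i-1)/N},V_{i/N}).\tag{17}$$

Under $\Pi$ they have the same density with $p$ in place of $\tilde p$.

The two products differ by at most $\prod(p_{1/N}+e_{1/N})-\prod p_{1/N}$. Expand this, and consider one of the $\binom Nj$ terms with $j\ge1$ factors $e_{1/N}$. Integrate out all grid values except those at two times $s<t$. By the Chapman–Kolmogorov equation, the factors $p$ merge into at most $j+3$ transition densities. Proposition 2.2(i) and (16) then bound the result by

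$$C^{j+3}(CN^{-K/2})^j\,g_{\Lambda s}(V_s-y_0)\,g_{\Lambda(t-s)}(V_t-V_s)\,g_{\Lambda(1-t)}(y_1-V_t).$$

The same holds with one or no values retained. The prefactors sum to at most $C(e^{CN^{1-K/2}}-1)\le CN^{1-K/2}$.

Let $\mathcal F_N$ be generated by the $\hat x_J$ with $|J|>1/N$, equivalently by the grid values of $V$. We have shown the following.

(a) On $\mathcal F_N$, the measures $\tilde\Pi_N$ and $\Pi$ differ by at most $CN^{1-K/2}$ in total variation.

(b) Under either measure, the two-point marginals of $V$ on the grid are at most $C$ times those of a Brownian bridge from $y_0$ to $y_1$ with variance parameter $\Lambda$.

Let $A_{L,N}\in\mathcal F_N$ be the event that $|\hat x_J|\le L|J|^\alpha$ for all $|J|>1/N$. These events decrease to $A_L=\{\|x\|\le L\}$. On $A_{L,N}$ the function $\Phi_N$ is bounded uniformly in $N$, by (ii) applied to the linear interpolant of $x$. For any event $D\in\bigcup_N\mathcal F_N$, (a) and dominated convergence give

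$$\Pi(D\cap A_L)=\lim_N\tilde\Pi_N(D\cap A_{L,N})=\frac{\tilde p_1(y_0,y_1)}{p_1(y_0,y_1)}\int_{D\cap A_L}e^{-\Phi}\,d\Pi_0.$$

Letting $L\to\infty$ proves (15).

(iv) Our bounds are unchanged by translating the coefficients, so take $y_0=0$. The mass of $\tilde\Pi_N$ is $1+O(N^{1-K/2})$ by (a). It is also bounded below, because $\Phi_N$ is uniformly bounded on the unit ball.

By (b) and $|F|\le C|\xi|$, the vectors $|J|^{-1/2}(w_J,\hat x_J)$ with $|J|>1/N$ have uniform Gaussian tails under $\Pi_N$. Under $\Pi$ this holds for all $J$. Under $\Pi_N$ the remaining $\hat x_J$ are exactly Gaussian. A union bound gives, for $L\ge1$,

$$\Pi_N(\|x\|>L)\le\sum_{n\ge0}C2^n\exp\{-L^22^{n(1-2\alpha)}/C\}\le Ce^{-L^2/C}.$$

The same tails show that the $J$th term of (14) has $L^1(\Pi)$ norm at most $C|J|^{K/2}$. The positive part of $\Pi-\tilde\Pi_N$ therefore has mass

$$\mathrm E_\Pi(1-e^{\Phi-\Phi_N})_+\le\mathrm E_\Pi|\Phi-\Phi_N|\le CN^{1-K/2}.$$

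Together with the estimate on the mass of $\tilde\Pi_N$, this proves (iv). ∎

**Remark 4.2.** Part (iv) concerns complete paths. Sample the grid values of $x$ from $\Pi_N$, fill in Brownian bridges, and apply $\mathcal T$. The result is within $CN^{1-K/2}$ of the diffusion bridge in total variation. A continuous-time Euler scheme, by contrast, has the wrong quadratic variation whenever $a$ varies along the path.

**Remark 4.3.** The unknown factor in (15) cancels in statistical use: the pair $(V_1,\eta(V))$ has the explicit density $\tilde p_1e^{-\Phi}$ with respect to $dy_1\otimes\Pi_0$. This reference measure does not involve $\mu$ or $\sigma$, as data augmentation requires [23]. For noisy or integral observations, any likelihood that is smooth in $V\in\mathcal E$ remains smooth after composition with $\mathcal T$.

### 4.3 An Example

The transform is non-trivial even for $\sigma=\mathrm{Id}$, when the drift is not a gradient. In this case $-A(0,y,y')$ is the line integral of $\mu$ along the segment from $y$ to $y'$. With $\Omega=D\mu-D\mu^\top$, (10) and (11) give

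$$E=\tfrac12|b|^2+\varepsilon^2b^\top\Omega(c)w+O(|\xi|^5),\qquad G^*=z-\varepsilon^2\Omega(c)w+O(|\xi|^4).$$

Without the cubic term, the potential would contain $\sum_J\hat x_J^\top\Omega(c_J)w_J$. This is a weighted form of Lévy's series for the stochastic area, which does not converge absolutely. The cubic rule removes it by moving each midpoint a distance of order $|J|^{1+\alpha}$.

## 5. Advanced HMC for Irreducible Diffusions

Let $\mathcal H_0$ be the Cameron–Martin space of $\Pi_0$, with norm $|\cdot|_0$. It embeds continuously in $\mathcal E_0$. For $N\le\infty$ define $\Gamma(x)\in\mathcal H_0$ by $\langle\Gamma(x),k\rangle_0=D\Phi_N(x)k$. This is the path written $\mathcal C\,\delta\Phi(x)$ in [4]. By Theorem 4.1, $\Gamma:\mathcal E_0\to\mathcal H_0$ is moderate, uniformly in $N$. In particular, Assumption 3.1 of [4], which asks that $\Gamma(x)\in\mathcal H_0$ almost surely, holds at every Hölder path.

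The Hamiltonian equations are

$$\frac{dx}{dt}=v,\qquad\frac{dv}{dt}=-x-\Gamma(x).\tag{18}$$

The integrator $\Psi_h$ of [6, 4] applies the kick $v\mapsto v-\frac h2\Gamma(x)$, rotates $(x,v)$ through the angle $2\arctan(h/2)$, and kicks again. HMC draws $v\sim\Pi_0$, takes $I=\lfloor T/h\rfloor$ steps, and accepts with probability $1\wedge e^{-\Delta H}$, where $\Delta H$ is the energy error.

Write $Q=\Pi_N\otimes\Pi_0$ and $Q^{(i)}=Q\circ\Psi_h^{-i}$. We use two facts from [4, Section 3.4], valid for every $I$ and every $f\ge0$:

$$\frac{dQ^{(I)}}{dQ}\circ\Psi_h^I=e^{\Delta H},\qquad \mathrm E_Q[f(\Delta H)e^{-\Delta H}]=\mathrm E_Q[f(-\Delta H)].\tag{19}$$

**Theorem 5.1.** *Use the rule of degree $K$, with $(K+2)\alpha>2$.*

*(i) Suppose that (2) is observed at times $0,1,\dots,M$, with increments bounded by $D$. Apply HMC jointly to the $M$ bridges. Then the stationary rejection probability is at most $CT\sqrt M\,h^2$ for all $h\le1$, where $C$ depends on $D$ but not on $M$, $T$, $h$ or $N\le\infty$.*

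*(ii) Equation (18) has a unique maximal solution from every point of $\mathcal E_0^2$. For $Q$-almost every point the solution is global, and the flow preserves $Q$.*

*Proof.* (i) Consider first one bridge and one step $(x_0,v_0)\mapsto(x_1,v_1)$. Put $\Gamma_i=\Gamma(x_i)$ and $\lambda_i=D\Phi_N(x_i)$. Each functional $D\Phi_N(x)$ is a norm limit of finite combinations of point evaluations, so it is a version of the Wiener integral $v\mapsto\langle\Gamma(x),v\rangle_0$. Only the kicks change the quadratic part of the energy, so

$$\Delta H=\Phi_N(x_1)-\Phi_N(x_0)-\tfrac h2(\lambda_0v_0+\lambda_1v_1)+\tfrac{h^2}8\big(|\Gamma_0|_0^2-|\Gamma_1|_0^2\big).$$

In the next two displays, the constants in $O(\cdot)$ have moderate growth in $\|(x_0,v_0)\|$, uniformly in $N$. The increments of $x,v,\Gamma,\lambda$ are $O(h)$, and

$$x_1-x_0=\tfrac h2(v_0+v_1)+\tfrac{h^2}4(\Gamma_1-\Gamma_0)=\tfrac h2(v_0+v_1)+O(h^3).$$

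The trapezoidal rule for $\Phi_N(x_1)-\Phi_N(x_0)$ now gives

$$\Delta H=-\tfrac h4(\lambda_1-\lambda_0)(v_1-v_0)+O(h^3)=O(h^3).$$

By Theorem 4.1(iv), $\mathrm E_Q(\Delta H)^2\le Ch^6$.

Let $d_H(Q,Q')^2=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. Using (19) with $I=1$,

$$d_H(Q,Q^{(1)})^2=\mathrm E_Q(1-e^{-\Delta H/2})^2=2\,\mathrm E_Q\big[(1-e^{-\Delta H/2})^2;\ \Delta H>0\big]\le Ch^6.$$

Applying $\Psi_h$ to both measures does not increase $d_H$. The triangle inequality therefore gives

$$d_H(Q,Q^{(i)})\le CTh^2,\qquad i\le I.\tag{20}$$

For $M$ bridges both measures are products, and $d_H^2$ is subadditive over products. By (19), the rejection probability equals $\|Q-Q^{(I)}\|_{TV}$, which is at most $d_H(Q,Q^{(I)})$. This proves (i).

(ii) The vector field is bounded and Lipschitz on balls. So maximal solutions exist and are unique, and they can end only by leaving every ball. On compact intervals of existence the integrator converges to the solution as $h\to0$.

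To exclude explosion we use approximate invariance, in the spirit of [12]. Let $z_i=\Psi_h^i(z_0)$ with $z_0\sim Q$. We have $\|z_{i+1}-z_i\|\le h\,m(\|z_i\|)$ for an increasing function $m$ of moderate growth. If some $\|z_i\|$ with $i\le I$ exceeds $L$, then considering the first such index gives

$$L<\|z_0\|+h\sum_{i<I}m(\|z_i\|\wedge L).$$

By (20) and Theorem 4.1(iv), the right side has mean at most $C(1+T)+CT^2m(L)h^2$. Markov's inequality and Fatou's lemma, as $h\to0$, bound the probability of explosion by time $T$ by $C(1+T)/L$. Since $L$ is arbitrary, this probability is zero.

Thus $z_I$ converges almost surely to the solution at time $T$, whose law is $Q$ by (20). Negative times follow by reversing $v$. ∎

**Remark 5.1.** Part (i) gives irreducible bridges the step-size $M^{-1/4}$ known for finite-dimensional product targets [5], with a constant free of the mesh. Part (ii) supplies, for these targets, the flow that [6] constructs under global Lipschitz conditions and that Remark 3.3 of [4] leaves aside.

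## 6. Discussion – Further Directions

Curvature rules out a transform of the *state* to unit diffusion coefficient. It does not rule out a smooth transform of the *path* to a Brownian bridge. Several questions are not settled here.

- The image of the exact transform is open and has full measure, but we have not shown that it is all of $\mathcal E_0$. The computable transform is onto.
- Theorem 5.1 controls acceptance probabilities and not mixing times. We have also made no numerical comparison with driving-noise samplers. The cutoff radius $r$ and the cost of the polynomials in high dimension will matter in practice.
- Assumption 2.1 excludes unbounded coefficients and hypoelliptic models. For the latter, the midpoint displacement has different scales in different directions, and Proposition 3.2 would need an anisotropic version.

## Appendix A. Proofs

### Proof of Proposition 2.2

The two-sided bound is Aronson's [2]. Let $\mathcal L$ be the generator of (2). The density solves the uniformly parabolic equation $(2\partial_t-\mathcal L_y-\mathcal L^*_{y'})p=0$. Interior estimates on cylinders of radius $\sqrt t/2$ give the derivative bounds in (i), after one enlargement of $\Lambda$.

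For (ii), take the usual parametrix [3, Chapter 2],

$$q_n=\chi(|y'-y|/r)\,(2\pi t)^{-d/2}e^{-\rho/t}\sum_{j\le n}t^ju_j(y,y'),$$

with $r$ small and $\chi$ as in Section 4.1. The $u_j$ solve transport equations along geodesics. Under Assumption 2.1, they and $\rho$ are $C_b^\infty$ on $|y'-y|\le r$, the function $u_0$ is bounded below, and $u_0(y,y)=\det a(y)^{-1/2}$. With $\mathcal D=\partial_t-\mathcal L_y$, the construction gives

$$|\mathcal Dq_n|\le C_n(t^nq_0+e^{-\kappa/t}),$$

where $\kappa>0$ does not depend on $n$. Consequently

$$\mathcal D(t^{n+1}e^{C_0t}q_0)\ge t^nq_0-Ce^{-\kappa/t},\qquad \mathcal D(te^{-\kappa/t})\ge e^{-\kappa/t}.$$

For $n>d/2$, Duhamel's formula shows that $p-q_n$ is bounded and vanishes at $t=0$. The maximum principle then gives $|p-q_n|\le C(t^{n+1}q_0+e^{-\kappa/t})$. On a fixed neighbourhood of the diagonal where $\rho\le\kappa/2$, the function $f=(2\pi t)^{d/2}e^{\rho/t}p$ thus satisfies

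$$f-\sum_{j\le n}t^ju_j=O(t^{n+1})\qquad\text{for every }n.$$

On cylinders whose radius is a small multiple of $t$, the exponent $\rho/t$ varies by $O(1)$. Interior estimates there bound each derivative of $f$ by a power of $1/t$. Interpolating with the last display, for $n$ large, shows that each derivative of $f$ is bounded. Finally, $f$ is bounded below, by the last display for small $t$ and by (i) otherwise. Take $A=-\log f$. ∎

### Proof of Proposition 3.2

All bounds and neighbourhoods in this proof are uniform in $c$. Say that a positive smooth function $q(c,\varepsilon,y)$, with $0<\varepsilon\le\frac12$ and $y\in\mathbb R^n$, is of *Laplace type* if for some $\kappa>0$:

(a) $q$ and each of its derivatives are bounded by $C\varepsilon^{-C}e^{-\kappa|y|^2/\varepsilon^2}$;

(b) for small $(\varepsilon,y)$ we have $q=u(c,\varepsilon,y)e^{-f(c,y)/\varepsilon^2}$, where $u,1/u,f$ are $C_b^\infty$ up to $\varepsilon=0$, $f=O(|y|^2)$, and $\partial_y^2f\ge\kappa\,\mathrm{Id}$.

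**Claim.** *Let $q$ be of Laplace type, with $n\ge2$, and write $y=(y',y_n)$. Then $\bar q=\varepsilon^{-1}\int q\,dy_n$ is of Laplace type. Moreover, the function $\zeta$ defined by*

$$\mathcal N(\zeta/\varepsilon)=\frac1{\varepsilon\bar q}\int_{-\infty}^{y_n}q(c,\varepsilon,y',t)\,dt$$

*is $C_b^\infty$ near $(\varepsilon,y)=0$. At that point $\zeta=0$, and $\partial_{y_n}\zeta$ is bounded below by a positive constant.*

*Step 1: a Gaussian coordinate.* For small $y'$, the function $f$ has a unique minimiser $y_n^*(c,y')$ in $y_n$ near zero. It is $C_b^\infty$ and vanishes at $y'=0$. The minimum $\bar f(c,y')$ is $O(|y'|^2)$. Its Hessian is a Schur complement of that of $f$, and so is at least $\kappa\,\mathrm{Id}$.

By Taylor's formula, $f-\bar f=(y_n-y_n^*)^2k$ with $k\in C_b^\infty$ and $k\ge\kappa/2$. Hence $s=(y_n-y_n^*)\sqrt{2k}$ is a $C_b^\infty$ change of variable near zero, with $\partial_{y_n}s$ bounded below, and $f=\bar f+s^2/2$.

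Choose a cutoff $\chi_0(y_n)$ supported in this neighbourhood and equal to one for $|y_n|\le r$. Then

$$\varepsilon^{-1}e^{\bar f/\varepsilon^2}\chi_0\,q\,dy_n=U(s)\,g_{\varepsilon^2}(s)\,ds,\qquad U=\sqrt{2\pi}\,\chi_0u/\partial_{y_n}s.$$

Extended by zero, $U$ is $C_b^\infty$ in $(c,\varepsilon,y',s)$. It is bounded below for small $(y',s)$.

Let $T_\pm$ be the integrals of $\varepsilon^{-1}e^{\bar f/\varepsilon^2}(1-\chi_0)q$ over $\pm y_n>0$. Restrict $y'$ so that $\bar f\le\kappa r^2/4$. By (a), $T_\pm$ and all their derivatives are then $O(e^{-\kappa r^2/(2\varepsilon^2)})$.

*Step 2: the marginal.* Let $Z\sim N(0,1)$ and $\bar U=\mathrm E\,U(\varepsilon Z)$. This function is $C_b^\infty$, and bounded below for small $\varepsilon$. Since

$$\bar q=e^{-\bar f/\varepsilon^2}(\bar U+T_-+T_+),$$

$\bar q$ satisfies (b). It inherits (a) by integration.

*Step 3: the distribution function.* Put

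$$W(s)=\int_0^1\mathrm E\,U'\big(ts+\sqrt{1-t^2}\,\varepsilon Z\big)\,dt.$$

This is $C_b^\infty$ in all variables. By Mehler's formula it solves the Stein equation $sW-\varepsilon^2W'=U-\bar U$. Therefore

$$\int_{-\infty}^sU(t)g_{\varepsilon^2}(t)\,dt=\bar U\,\mathcal N(s/\varepsilon)-\varepsilon^2g_{\varepsilon^2}(s)W(s).$$

For $|y_n|\le r$ it follows that $\mathcal N(\zeta/\varepsilon)=\mathcal N(s/\varepsilon)+\varepsilon^2g_{\varepsilon^2}(s)W_1$, where

$$W_1=\frac1{\bar U+T_-+T_+}\left(-W+\frac{T_--(T_-+T_+)\mathcal N(s/\varepsilon)}{\varepsilon^2g_{\varepsilon^2}(s)}\right).$$

When $s^2\le\kappa r^2/2$, the inner fraction and all its derivatives are exponentially small as $\varepsilon\to0$. So $W_1$ is $C_b^\infty$ there.

*Step 4: inversion.* Write $\zeta=s+\varepsilon^2\beta$. A change of variable gives

$$\mathcal N(\zeta/\varepsilon)-\mathcal N(s/\varepsilon)=\varepsilon^2g_{\varepsilon^2}(s)\int_0^\beta e^{-st-\varepsilon^2t^2/2}\,dt.$$

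The singular factors cancel, and the equation for $\zeta$ becomes

$$\int_0^\beta e^{-st-\varepsilon^2t^2/2}\,dt=W_1.$$

The left side is increasing in $\beta$ and equals $\beta$ at $s=\varepsilon=0$. As $W_1$ is bounded, the implicit function theorem shows that $\beta$ is $C_b^\infty$ for small $(\varepsilon,y)$. The values of $\zeta$ and $\partial_{y_n}\zeta$ at the origin are those of $s$ and $\partial_{y_n}s$. This proves the Claim.

Now let $q$ be $\varepsilon^{2d}$ times the numerator of (8), with $y=(w,b)$. By Proposition 2.2 it is of Laplace type, with

$$f=\tfrac12w^\top a(c)^{-1}w+\tfrac12b^\top a(c)^{-1}b+O(|y|^3).$$

Apply the Claim $d$ times, integrating out $b_d,\dots,b_1$ in turn. The functions $\zeta$ obtained are $F_d^*,\dots,F_1^*$. So $F^*$ is $C_b^\infty$ near $\xi=0$ and vanishes there. Its linear part has the form $L_1b+L_2w+\varepsilon l$, where $L_1$ is lower triangular with positive diagonal.

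To identify this linear part, use the change of variables formula

$$E=\tfrac12|F^*|^2-\varepsilon^2\log\det\partial_bF^*,$$

with $E$ as in (10). By Proposition 2.2(ii), the quadratic part of $E$ is $\frac12b^\top a(c)^{-1}b+\varepsilon^2A(0,c,c)$. Comparing the quadratic terms that contain $b$ gives

$$L_1^\top L_1=a(c)^{-1},\qquad L_1^\top L_2=0,\qquad L_1^\top l=0.$$

Hence $L_1=S(c)^{-1}$, $L_2=0$ and $l=0$, so the rule is regular. ∎
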